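\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\du}{\,\mathrm{d}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Exactness and optimal recovery guarantees for the convex relaxation of pairwise interaction problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bandegi and Shirokoff bound the minimum of a pairwise interaction energy on the torus by a linear program for the auto-correlation of the density. Their bound is exact when a lattice solves the linear program. In other cases, the quality of a candidate minimizer is known only after it has been computed. We strengthen both parts of this result, in every dimension. First, the lattice condition is also necessary: for almost every potential that is $C^{1,1}$ away from the origin, the bound is exact if and only if the uniform measure on a closed subgroup solves the linear program. For merely continuous potentials, the only additional case is a union of two cosets. Second, we give an explicit recovery procedure with the a priori guarantee $\alpha=1/(1+m)$, where $m$ is a weighted count of the unstable Fourier modes. This constant is the exact worst case of the relaxation for every $m\geq1$. With $(r+1)$-point correlations the guarantee improves to $1-O(m/r)$. As an application, we show that the relaxation has a strictly positive gap at almost every point of the swarming region of the periodic Morse potential.
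\end{abstract}

\noindent{\bf Keywords:} Global minimizers, pairwise interactions, convex relaxations, linear programming bounds, lattices, generic potentials.

\medskip
\noindent{\bf AMS Subject Classifications:} 49M30, 90C26, 42A82.

\section{Introduction}

This paper determines when a convex relaxation of the pairwise energy
\begin{equation}\label{energy}
\E(\rho)=\frac12\int_\Omega\int_\Omega W(x-y)\du\rho(x)\du\rho(y)
\end{equation}
is exact for a typical potential, and how much the relaxation can lose in the worst case. Here $\rho$ is a probability measure on the torus $\Omega=\R^d/\Z^d$, and $W$ is continuous, even and of mean zero. Such energies describe large systems of particles in models of swarming and self-assembly \cite{BT,LTB}. They are usually non-convex, so it is difficult to certify that a given state attains the minimum $\E_0$.

Bandegi and Shirokoff \cite{BS} use the fact that $\E$ is linear in the auto-correlation of $\rho$, which is a probability measure with non-negative Fourier coefficients. Minimizing over all such measures is a linear program (R), with value $\E_R\le\E_0$. Their main conclusion is a sufficient condition for global optimality. If a solution $F_R$ of (R) is an auto-correlation, then $\E_R=\E_0$, and this is the case when $F_R$ is a lattice. Otherwise they compute a candidate $\rho^*$ and use $\E_R$ to certify that it achieves a fraction $\alpha$ of the optimal energy. Many of their examples give $\alpha\approx0.99$, and one gives $0.54$. They prove no lower bound on $\alpha$. They also leave open whether a small mismatch found for the Morse potential is a numerical error or a defect of the relaxation \cite[Figure 3]{BS}.

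We prove the following results. Throughout, a \emph{lattice} is the uniform probability measure on a closed subgroup of $\Omega$. This includes a single Dirac mass, the constant density and, when $d\ge2$, periodic arrays of lower dimensional tori.
\begin{enumerate}
\item \emph{Lattices are generically the only exact case} (Theorem \ref{thm:main}). Suppose that the Fourier coefficients of $W$ are independent random variables with densities, and that $W$ is $C^{1,1}$ away from the origin. Then, almost surely,
\[
\E_R=\E_0\quad\Longleftrightarrow\quad F_R\text{ is a lattice}.
\]
Without the regularity assumption there is exactly one further possibility, in which the minimizer consists of two translates of a lattice.
\item \emph{An optimal a priori guarantee} (Theorems \ref{thm:recovery} and \ref{thm:optimal}). Let $m$ be the number of pairs $\pm k$ with $\hat W(k)<0$, each weighted by its size relative to the most negative coefficient. An explicit candidate satisfies $\E(\rho^*)\le\E_R/(1+m)$, and the constant cannot be improved for any $m$ or $d$. A relaxation based on $r+1$ points has the guarantee $(1+4m/(1+\sqrt r)^2)^{-1}$.
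\item \emph{The Morse potential} (Theorem \ref{thm:morse}). For every choice of length scales and almost every strength of attraction, (R) is exact if and only if a lattice solves it. In particular, $\E_R<\E_0$ almost everywhere in the region where the mismatch of \cite{BS} was observed.
\end{enumerate}
We also prove the existence of a continuous optimal dual decomposition, which is an assumption in \cite{BS}.

The idea behind the first result is that the dual decomposition is too rigid to follow a perturbation of $W$. Its convex part acts only on Fourier modes where the minimizer vanishes. There are countably many modes, so for almost every $W$ one can find nearby potentials whose minimizers vanish on any given finite set of these modes. The convex part then exerts no restoring force to first order, and neither does the non-negative part. The perturbing potential must therefore be constant on the support of the minimizer. Very few measures have this property for every perturbation.

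The bound (R) belongs to the family of linear programming bounds used by Cohn and Kumar \cite{CK}; see \cite{HT} for periodic problems, and \cite{BGMPV} for energies of measures on spheres. Such bounds are known to be sharp in exceptional cases and are observed not to be sharp in most others \cite{Co}. We know of no earlier classification of the sharp cases of (R) for almost every potential. Baumgartner \cite{Ba} constructed stable potentials that are not the sum of a non-negative and a positive definite function, which shows that a gap can occur. For matrices, G\"okmen and Y\i ld\i r\i m \cite{GY} study exactness of the analogous doubly non-negative relaxation, and Chen \cite{Ch} proves exactness results for random matrices with independent entries. On $\R^d$, Shu \cite{Shu} obtains optimality conditions from convexity on supports of bounded size.

Several of our tools come from earlier work. The many-point relaxations are the translation invariant, measure-side form of the hierarchy of Kuryatnikova and Vera \cite{KV}, which extends \cite{PVZ}; see also the three-point bounds of \cite{CW}. The convergence proof in \cite{KV} gives an additive error of order $\|W\|_\infty/r$. Our guarantee is multiplicative, and does not depend on the positive Fourier coefficients of $W$. Rounding by conditioning is due to Barak, Raghavendra and Steurer \cite{BRS} and to Guruswami and Sinop \cite{GS}. Deducing generic uniqueness from a concave value function is a standard argument, familiar from the work of Ma\~n\'e \cite{Ma}.

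Sections \ref{sec:prelim} and \ref{sec:relax} introduce the problem and its relaxations. Section \ref{sec:recovery} gives the recovery procedure, and Section \ref{sec:dual} studies the dual decomposition. Section \ref{sec:main} contains the classification, and Section \ref{sec:examples} treats examples in one dimension. Appendix A constructs the worst-case potentials.

\section{Problem setting and preliminaries}\label{sec:prelim}

Let $\cP$ be the set of Borel probability measures on $\Omega$. It is compact and metrizable in the weak topology. We write $e_k(x)=e^{2\pi ik\cdot x}$, $\hat\rho(k)=\int\bar e_k\du\rho$ and $\langle F,u\rangle=\int u\du F$. Let $\cW$ be the Banach space, with the supremum norm, of real functions on $\Omega$ that are
\begin{enumerate}
\item[(W1)] continuous and even,
\item[(W2)] of mean zero.
\end{enumerate}
Adding a constant to $W$ does not affect minimizers, and we omit such constants in examples. For $W\in\cW$, the problem is
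\[
(P)\qquad\text{Minimize }\E(\rho)\text{ over }\rho\in\cP .
\]
The minimum $\E_0$ is attained, and $\E_0\le\E(1)=0$. Differentiating along $(1-\tau)\rho+\tau\delta_x$ shows that every solution $\rho$ of (P) satisfies
\begin{equation}\label{EL}
W*\rho\ge2\E_0\ \text{ on }\Omega,\qquad W*\rho=2\E_0\ \text{ on }\supp\rho .
\end{equation}
As in \cite{BS}, a candidate $\rho^*$ has \emph{guarantee} $\alpha$ if $\E(\rho^*)\le\alpha\E_0$.

The auto-correlation $\rho\circ\rho$ is the law of $x-y$, where $x$ and $y$ are independent with law $\rho$. Its Fourier coefficients are $|\hat\rho(k)|^2$, and $\E(\rho)=\frac12\langle\rho\circ\rho,W\rangle$.

For a closed subgroup $H\subseteq\Omega$, let $\mu_H$ be its Haar probability measure, which we call a \emph{lattice}. Then $\hat\mu_H$ is the indicator function of $H^\perp=\{k\in\Z^d:e_k=1\text{ on }H\}$. The map $H\mapsto H^\perp$ is a bijection onto the subgroups of $\Z^d$, so there are countably many lattices. For any $F\in\cP$, the set $\{k:\hat F(k)=1\}$ is a subgroup. Hence the lattices are exactly the elements of $\cP$ with all Fourier coefficients in $\{0,1\}$, and they form a compact set.

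For $s\in\Omega$, we define the \emph{paired lattice} and its auto-correlation by
\begin{equation}\label{pair}
\rho_{H,s}=\tfrac12(\delta_0+\delta_s)*\mu_H,\qquad
F_{H,s}=\big(\tfrac12\delta_0+\tfrac14\delta_s+\tfrac14\delta_{-s}\big)*\mu_H .
\end{equation}
The coefficient $\hat F_{H,s}(k)$ equals $\cos^2(\pi k\cdot s)$ on $H^\perp$ and vanishes elsewhere. If $2s\in H$, then $\rho_{H,s}=F_{H,s}$ is a lattice. Otherwise we call the pair \emph{proper}.

\section{The convex relaxation and its many-point extensions}\label{sec:relax}

Let $\cC=\{F\in\cP:\hat F(k)\ge0\text{ for all }k\in\Z^d\}$. The relaxation of \cite{BS} is
\[
(R)\qquad\text{Minimize }\tfrac12\langle F,W\rangle\text{ over }F\in\cC .
\]
Since $\cC$ contains every auto-correlation, the minimum satisfies $\E_R\le\E_0$. Both values are concave and continuous functions of $W$. We call (R) \emph{sharp} if $\E_R=\E_0$. This holds precisely when some auto-correlation solves (R). In particular, it holds if a lattice or a measure $F_{H,s}$ solves (R).

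For $r\ge1$, let $\cC_r$ be the set of probability measures $\Pi$ on $\Omega^{r+1}$, with coordinates $x_0,\dots,x_r$, that have the following properties.
\begin{enumerate}
\item[(C1)] $\Pi$ is invariant under permutations and simultaneous translations of the coordinates.
\item[(C2)] For every continuous $u:\Omega^r\to\mathbb C$, with $y=(x_2,\dots,x_r)$,
\[
\int u(x_0,y)\,\overline{u(x_1,y)}\du\Pi\ge0 .
\]
\end{enumerate}
This set is compact and convex, and we consider
\[
(R_r)\qquad\text{Minimize }\frac12\int W(x_0-x_1)\du\Pi\text{ over }\Pi\in\cC_r .
\]
Denote the minimum by $\E^{(r)}$. The average of $\rho^{\otimes(r+1)}$ over translations belongs to $\cC_r$. Also, (C2) with $u=\bar e_k$ shows that the law $F$ of $x_0-x_1$ belongs to $\cC$. Therefore
\[
\E_R\le\E^{(r)}\le\E_0 .
\]

\begin{remark}\label{rmk:r1}(The first level is (R))
When $r=1$, translation invariance says that $x_1$ is uniform and independent of $x_0-x_1$. Permutation invariance says that $F$ is even, and (C2) reads $\sum_k\hat F(k)|\hat u(k)|^2\ge0$. Thus $(R_1)$ is the problem (R).
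\end{remark}

\section{Recovering $\rho^*$ from the relaxation by conditioning}\label{sec:recovery}

Put $\hat W^-(k)=\max\{-\hat W(k),0\}$, and call $k$ \emph{unstable} if $\hat W^-(k)>0$. In this section we assume that $\sum_k\hat W^-(k)<\infty$. Then $W+\sum_k\hat W^-(k)e_k$ is continuous with non-negative coefficients. Evaluating its Fej\'er means at $0$ shows that $\sum_k|\hat W(k)|<\infty$.

If there is no unstable mode, the constant density solves both (P) and (R). Otherwise, choose $k_*$ maximizing $\hat W^-$, and define
\begin{equation}\label{mdef}
m(W)=\frac{1}{2\hat W^-(k_*)}\sum_{k\in\Z^d}\hat W^-(k).
\end{equation}
This number is at least $1$, and at most the number of unstable pairs $\pm k$.

For $\Pi\in\cC_r$, let $\rho_z\in\cP$ be the conditional law of $x_0$ given $z=(x_1,\dots,x_r)$. We write $\Ex$ for expectation under $\Pi$.

\begin{proposition}\label{prop:cond}(The spectrum after conditioning)
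Let $\Pi\in\cC_r$, let $F$ be the law of $x_0-x_1$, and let $p=\hat F(k)$. Then
\[
0\le p-\Ex|\hat\rho_z(k)|^2\le\frac{p(1-p)}{1+(r-1)p}\le\frac1{(1+\sqrt r)^2}.
\]
\end{proposition}

\begin{proof}
Put $f=\bar e_k$ and $Y(z)=\hat\rho_z(k)=\Ex[f(x_0)\mid z]$. Let $\nu$ be the common law of $(x_0,y)$ and $(x_1,y)$. On $L^2(\nu)$, the form
\[
B(u,v)=\Ex\big[u(x_0,y)\overline{v(x_1,y)}\big]
\]
satisfies $|B(u,v)|\le\|u\|\|v\|$. It is positive semi-definite, by (C2) and the density of continuous functions. Regarding $f$ as a function of the first argument, we obtain
\[
\|Y\|^2=B(f,Y)\le B(f,f)^{1/2}B(Y,Y)^{1/2}\le p^{1/2}\|Y\| .
\]
This is the first inequality.

Next let $Z=f(x_1)+\dots+f(x_r)$. By (C1), $\Ex[Y\bar Z]=\Ex[f(x_0)\bar Z]=rp$ and $\Ex|Z|^2=r+r(r-1)p$. The Cauchy--Schwarz inequality gives $\|Y\|^2\ge rp^2/(1+(r-1)p)$, which is the second inequality. Finally, for $0<p<1$,
\[
\frac{1+(r-1)p}{p(1-p)}=\frac1p+\frac r{1-p}\ge(1+\sqrt r)^2 .\qedhere
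\]
\end{proof}

\begin{theorem}\label{thm:recovery}(A priori recovery guarantee)
Suppose that $0<\sum_k\hat W^-(k)<\infty$. Let $\Pi$ solve $(R_r)$, and let $F$ be the law of $x_0-x_1$. For a set of $z$ of positive probability,
\begin{equation}\label{defect}
\E(\rho_z)-\E^{(r)}\le\frac12\sum_k\hat W^-(k)\,\frac{\hat F(k)(1-\hat F(k))}{1+(r-1)\hat F(k)} .
\end{equation}
For such a $z$, let $\rho^*$ be whichever of $\rho_z$ and $1+\cos(2\pi k_*\cdot x)$ has the lower energy. Then
\[
\E(\rho^*)\le\alpha_r\E^{(r)}\le\alpha_r\E_0,\qquad
\alpha_r=\Big(1+\frac{4m(W)}{(1+\sqrt r)^2}\Big)^{-1}.
\]
In particular, if $F_R$ solves (R), then the better of $\rho^*=F_R$ and $\rho^*=1+\cos(2\pi k_*\cdot x)$ satisfies $\E(\rho^*)\le\E_R/(1+m(W))$.
\end{theorem}

\begin{proof}
The Fourier series of $W$ converges absolutely, so
\[
\Ex\,\E(\rho_z)-\E^{(r)}=\frac12\sum_k\hat W(k)\big(\Ex|\hat\rho_z(k)|^2-\hat F(k)\big).
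\]
By Proposition \ref{prop:cond}, the terms with $\hat W(k)\ge0$ are non-positive, and the others are bounded as in \eqref{defect}. Thus \eqref{defect} holds on average, and hence with positive probability.

Let $b=\hat W^-(k_*)$ and $m=m(W)$. The right side of \eqref{defect} is at most $mb/(1+\sqrt r)^2$. The cosine density has energy $-b/4$. Therefore
\[
\E^{(r)}\ge\E(\rho_z)+\frac{4m}{(1+\sqrt r)^2}\Big(-\frac b4\Big)\ge\alpha_r^{-1}\E(\rho^*).
\]
When $r=1$, Remark \ref{rmk:r1} shows that $\rho_z$ is a translate of $F_R$.
\end{proof}

\begin{remark}(Near lattices are nearly exact)
For $r=1$, the estimate \eqref{defect} gives
\[
0\le\E_0-\E_R\le\E(F_R)-\E_R\le\frac12\sum_k\hat W^-(k)\hat F_R(k)\big(1-\hat F_R(k)\big).
\]
The right side vanishes for a lattice. This is a quantitative form of the exactness statement in \cite{BS}.
\end{remark}

No recovery procedure can certify a better constant against $\E_R$, because the true minimum itself can be that far from the bound. The following result is proved in Appendix A.

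\begin{theorem}\label{thm:optimal}(The guarantee is optimal)
For every $d\ge1$ and every real $m\ge1$,
\[
\inf\Big\{\frac{\E_0}{\E_R}:W\in\cW,\ m(W)=m\Big\}=\frac1{1+m}.
\]
The infimum is unchanged if $W$ is restricted to trigonometric polynomials.
\end{theorem}

\section{The dual decomposition and its rigidity}\label{sec:dual}

From now on $W$ is an arbitrary element of $\cW$. We first prove the regularity assumption made in \cite[Section 5]{BS}, by separation and compactness.

\begin{proposition}\label{prop:dual}(The dual optimum is attained)
Every $W\in\cW$ can be written as
\begin{equation}\label{dual}
W=W^++K+2\E_R,
\end{equation}
where $W^+\ge0$ and $K$ are continuous and even, $\hat K\ge0$, $\hat K(0)=0$ and $\sum_k\hat K(k)<\infty$. Every solution $F$ of (R) satisfies
\begin{equation}\label{slack}
W^+=0\ \text{ on }\supp F,\qquad\hat K(k)\hat F(k)=0\ \text{ for all }k .
\end{equation}
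\end{proposition}

\begin{proof}
In the space of even continuous functions, let $\mathcal O$ consist of the sums $u+K$, where $u>0$ and $K$ is a cosine polynomial with zero mean and non-negative coefficients. This is an open convex cone. We claim that $g=W-2\E_R+\epsilon$ belongs to $\mathcal O$ for each $\epsilon>0$.

If not, the Hahn--Banach theorem gives a non-zero even signed measure $F$ that is non-negative on $\mathcal O$ and has $\langle F,g\rangle\le0$. Then $F\ge0$ and $\hat F\ge0$, so after normalization $F\in\cC$. This gives $\langle F,g\rangle\ge\epsilon$, a contradiction.

We therefore have such cosine polynomials $K_\epsilon\le W-2\E_R+\epsilon$. They satisfy
\[
\sum_k\hat K_\epsilon(k)=K_\epsilon(0)\le W(0)-2\E_R+\epsilon .
\]
Along a sequence $\epsilon\to0$, every coefficient converges. By Fatou's lemma the limits are summable, so they are the coefficients of a continuous function $K$. For a fixed Fej\'er kernel $\Psi$, convolution involves only finitely many coefficients, and we obtain $\Psi*K\le\Psi*W-2\E_R$. Letting the degree of $\Psi$ tend to infinity gives $K\le W-2\E_R$. This proves \eqref{dual}.

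If $F$ solves (R), then $\langle F,W^+\rangle+\sum_k\hat K(k)\hat F(k)=0$. All the terms are non-negative, and \eqref{slack} follows.
\end{proof}

\subsection{Properties of sharp problems under perturbation}

Condition \eqref{EL} says that $W*\rho$ is constant on the support of a minimizer. The next proposition, which is the main step of the paper, shows that sharpness typically forces the same property for a perturbing potential.

\begin{proposition}\label{prop:rigid}(Rigidity along a line of potentials)
Let $W_0,V\in\cW$ and $W_t=W_0+tV$. For Lebesgue almost every $t\in\R$ the following holds. If (R) is sharp for $W_t$, then $V*\rho$ is constant on $\supp\rho$ for every solution $\rho$ of (P) with potential $W_t$.
\end{proposition}

\begin{proof}
Define
\begin{equation}\label{DV}
D_V(\rho)=\int\big|V*\rho-\langle\rho\circ\rho,V\rangle\big|\du\rho .
\end{equation}
Weak convergence of measures implies uniform convergence of their convolutions with $V$, so $D_V$ is continuous on $\cP$. It vanishes exactly when $V*\rho$ is constant on $\supp\rho$.

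\emph{Step 1: the value function.} The function $h(t)=\min_{\rho}\langle\rho\circ\rho,W_t\rangle$ is concave. Its right derivative $h'_+$ is monotone, and so has a finite derivative outside a null set $N$. Let $T$ be the set of $t\notin N$ for which (R) is sharp and some minimizer $\rho_t$ has $D_V(\rho_t)>0$. We fix one such $\rho_t$ for each $t\in T$. It suffices to show that $T$ is countable.

The number $v(t)=\langle\rho_t\circ\rho_t,V\rangle$ is a supergradient of $h$:
\begin{equation}\label{super}
h(t')\le h(t)+(t'-t)v(t)\qquad\text{for all }t'\in\R .
\end{equation}
Hence $v(t)$ lies between $h'_+(t)$ and the left limit of $h'_+$ at $t$. Since $h'_+$ is differentiable at each $t\in T$, there is a constant $C=C(t)$ such that
\begin{equation}\label{lip}
|v(t')-v(t)|\le C|t'-t|\qquad\text{for all }t'\in T\text{ near }t .
\end{equation}

\emph{Step 2: nearby minimizers with the same vanishing modes.} Let $\zeta_t$ be the indicator function of $\{k:\hat\rho_t(k)=0\}$. The points $(t,\rho_t,\zeta_t)$ lie in the separable metrizable space $\R\times\cP\times\{0,1\}^{\Z^d}$. Suppose that $T$ is uncountable. Then one of these points is a limit of the others. That is, there are $t\in T$ and $t_j\in T\setminus\{t\}$ such that, with $\tau_j=t_j-t$ and $\rho_j=\rho_{t_j}$, we have $\tau_j\to0$, $\rho_j\to\rho_t$, and
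\begin{equation}\label{zeros}
\hat\rho_t(k)=0\quad\Longrightarrow\quad\hat\rho_j(k)=0\ \text{ for all }j\ge j_0(k).
\end{equation}

\emph{Step 3: both parts of the decomposition are $o(\tau_j)$.} Since (R) is sharp at $t$, Proposition \ref{prop:dual} gives $W_t=W^++K+h(t)$. Put $F_j=\rho_j\circ\rho_j$. By \eqref{super} and \eqref{lip}, for large $j$,
\begin{align}
\langle F_j,W^+\rangle+\sum_k\hat K(k)|\hat\rho_j(k)|^2
&=h(t_j)-\tau_jv(t_j)-h(t)\nonumber\\
&\le\tau_j\big(v(t)-v(t_j)\big)\le C\tau_j^2 .\label{quad}
\end{align}
Both terms on the left are non-negative. As $W^+\ge0$, it follows that
\begin{equation}\label{small1}
\int|W^+*\rho_j|\du\rho_j=\langle F_j,W^+\rangle\le C\tau_j^2 .
\end{equation}
The Cauchy--Schwarz inequality and \eqref{quad} also give
\begin{equation}\label{small2}
\|K*\rho_j\|_\infty\le\sum_k\hat K(k)|\hat\rho_j(k)|
\le\sqrt C\,|\tau_j|\Big(\sum_{k:\ \hat\rho_j(k)\ne0}\hat K(k)\Big)^{1/2}.
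\end{equation}
The measure $\rho_t\circ\rho_t$ solves (R). By \eqref{slack}, $\hat K(k)>0$ therefore implies $\hat\rho_t(k)=0$. By \eqref{zeros}, each such $k$ eventually drops out of the last sum. Since $\hat K$ is summable, that sum tends to zero. Thus $\|K*\rho_j\|_\infty=o(|\tau_j|)$.

\emph{Step 4: the first order condition.} By \eqref{EL} for $W_{t_j}$, the function
\[
\tau_jV*\rho_j+W^+*\rho_j+K*\rho_j
\]
is constant on $\supp\rho_j$. Subtract its mean with respect to $\rho_j$, and take norms in $L^1(\rho_j)$. Using \eqref{small1} and \eqref{small2}, we find
\[
|\tau_j|D_V(\rho_j)\le2\int|W^+*\rho_j|\du\rho_j+2\|K*\rho_j\|_\infty=o(|\tau_j|).
\]
Hence $D_V(\rho_t)=\lim_jD_V(\rho_j)=0$, contrary to the choice of $\rho_t$.
\end{proof}

\section{Results: sharpness for almost every potential}\label{sec:main}

A Borel random element $W$ of $\cW$ is called \emph{diffuse} if its coefficients $\hat W(k)$, one from each pair $\pm k\ne0$, are independent and each has a density. A basic example is
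\begin{equation}\label{noise}
W=W_0+\sum_{\pm k\ne0}\epsilon_k\xi_k\cos(2\pi k\cdot x),
\end{equation}
where $W_0\in\cW$ is arbitrary, the numbers $\epsilon_k>0$ are summable, and the $\xi_k$ are independent and uniform on $[-1,1]$. The noise may be analytic and arbitrarily small. A statement that holds almost surely for \eqref{noise}, for every $W_0$, holds for almost every potential in the sense of \cite{HSY}.

\begin{theorem}\label{thm:main}(Classification of the sharp cases)
Let $d\ge1$ and let $W$ be diffuse. Almost surely, (R) has a unique solution $F_R$. Moreover:
\begin{enumerate}
\item[(a)] Almost surely, (R) is sharp if and only if $F_R=F_{H,s}$ for some closed subgroup $H$ and some $s\in\Omega$. In that case every solution of (P) is a translate of a paired lattice.
\item[(b)] Suppose also that $W$ almost surely has a locally Lipschitz gradient on $\Omega\setminus\{0\}$. Then, almost surely, (R) is sharp if and only if $F_R$ is a lattice. In that case the solutions of (P) are exactly the translates of $F_R$.
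\end{enumerate}
\end{theorem}

The proof uses two deterministic facts. The first identifies the measures that satisfy the conclusion of Proposition \ref{prop:rigid} for every cosine. Note that the convolution of $\cos(2\pi k\cdot x)$ with $\rho$ is $\operatorname{Re}(\hat\rho(k)e_k)$.

\begin{proposition}\label{prop:class}(Measures that are rigid in every direction)
Let $\rho\in\cP$, and suppose that $\operatorname{Re}(\hat\rho(k)e_k)$ is constant on $S=\supp\rho$ for every $k\in\Z^d$. Then $\rho$ is a translate of a paired lattice.
\end{proposition}

\begin{proof}
Let $\Xi=\{k:\hat\rho(k)\ne0\}$. For $k\in\Xi$, put $\chi_k=\hat\rho(k)e_k/|\hat\rho(k)|$. This is the only unimodular multiple of $e_k$ whose $\rho$-mean is positive. Write this mean as $|\hat\rho(k)|=\cos\theta_k$, with $0\le\theta_k<\pi/2$. By hypothesis, $\operatorname{Re}\chi_k=\cos\theta_k$ on $S$. If $\theta_k=0$, then $\chi_k=1$ on $S$. If $\theta_k>0$, there is a function $\eta_k:S\to\{\pm1\}$ with
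\begin{equation}\label{two}
\chi_k=\cos\theta_k+i\eta_k\sin\theta_k\ \text{ on }S,\qquad\int\eta_k\du\rho=0 .
\end{equation}

We claim that $\eta_k=\pm\eta_l$ whenever $\theta_k,\theta_l>0$. Since $\eta_{-l}=-\eta_l$, we may assume that $c=\int\eta_k\eta_l\du\rho\ge0$. Then
\[
\int\chi_k\bar\chi_l\du\rho=\cos\theta_k\cos\theta_l+c\sin\theta_k\sin\theta_l>0 .
\]
As $\chi_k\bar\chi_l$ is a unimodular multiple of $e_{k-l}$, it follows that $k-l\in\Xi$ and $\chi_k\bar\chi_l=\chi_{k-l}$. Its real part,
\[
\cos\theta_k\cos\theta_l+\eta_k\eta_l\sin\theta_k\sin\theta_l,
\]
is therefore constant on $S$. This proves the claim.

Let $H=\{x:e_k(x)=1\text{ for all }k\in\Xi\}$. Comparing Fourier coefficients gives $\rho=\rho*\mu_H$. If every $\theta_k$ vanishes, then $S$ lies in one coset of $H$, and $\rho$ is a translate of $\mu_H$. Otherwise, the claim splits $S$ into two sets of mass $\frac12$, on each of which every $\chi_k$ is constant. Each set lies in a coset of $H$. Hence $\rho=\frac12(\delta_x+\delta_y)*\mu_H$ for some $x,y\in\Omega$.
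\end{proof}

The second fact shows that a proper pair must satisfy an overdetermined set of conditions.

\begin{proposition}\label{prop:pair}(Conditions on a paired lattice)
Suppose that $F_{H,s}$ solves (R) and that $\mu_H$ does not. Then $s$ is a minimum point of $W*\mu_H$, and $k\cdot s\in\frac12+\Z$ for some $k\in H^\perp$.
\end{proposition}

\begin{proof}
For every $y\in\Omega$ we have $F_{H,y}\in\cC$ and $2\langle F_{H,y},W\rangle=(W*\mu_H)(0)+(W*\mu_H)(y)$. This gives the first assertion. If the second fails, then $\hat F_{H,s}>0$ on $H^\perp$. By \eqref{slack}, $\hat K=0$ on $H^\perp$ and $W^+=0$ on $H$. Thus $\langle\mu_H,W\rangle=2\E_R$, so $\mu_H$ solves (R).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The ``if'' statements were noted in Section \ref{sec:relax}.

\emph{Step 1: reduction to finitely many coefficients.} Given non-zero frequencies $k_1,\dots,k_p$ that are distinct up to sign, write
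\begin{equation}\label{split}
W=W^\circ+\sum_{i=1}^pt_i\cos(2\pi k_i\cdot x),\qquad t_i=2\hat W(k_i).
\end{equation}
The function $W^\circ$ is the uniform limit of its Fej\'er means, so it is a measurable function of the remaining coefficients. It is therefore independent of $t$, and $t$ has a density on $\R^p$. By Fubini's theorem, a Borel set $\mathcal B\subseteq\cW$ has probability zero if, for almost every $W^\circ$, the set of $t$ for which \eqref{split} lies in $\mathcal B$ is Lebesgue null.

\emph{Step 2: uniqueness.} Fix $k\ne0$ and $V=\cos(2\pi k\cdot x)$. Consider the potentials for which (R) has two solutions with $\hat F(k)\ne\hat F'(k)$. Requiring a difference of at least $1/n$ defines a closed set, because $\cC$ is compact. So these potentials form a Borel set. If $F$ solves (R) for $W^\circ+tV$, then $\hat F(k)$ is a supergradient at $t$ of the concave function $t\mapsto2\E_R(W^\circ+tV)$. This function is differentiable outside a countable set. Step 1 and a union over $k$ give almost sure uniqueness.

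\emph{Step 3: proof of (a).} With the same $V$, consider the potentials for which some $\rho\in\cP$ has $\E(\rho)=\E_R$ and $D_V(\rho)>0$. Requiring $D_V(\rho)\ge1/n$ defines a closed set, because $\cP$ is compact. So this set is also Borel. By Proposition \ref{prop:rigid} and Step 1, it has probability zero.

Now take the union over $k$. Almost surely, if (R) is sharp, then every solution of (P) satisfies the hypothesis of Proposition \ref{prop:class}. Each solution is thus a translate of some $\rho_{H,s}$. Its auto-correlation solves (R), so $F_R=F_{H,s}$.

\emph{Step 4: proof of (b).} There are countably many $H$. It remains to fix $H\ne\Omega$ and show that, almost surely, the unique solution of (R) is not of the form $F_{H,s}$ with $2s\notin H$.

Choose a basis $l_1,\dots,l_p$ of $H^\perp$. The map $x\mapsto(l_1\cdot x,\dots,l_p\cdot x)$ identifies $\Omega/H$ with $\mathbb T^p=\R^p/\Z^p$, and identifies $H^\perp$ with $\Z^p$. The function $W*\mu_H$ descends to a function $w$ on $\mathbb T^p$. Every coset other than $H$ is compact and avoids the origin. Hence $w$ has a locally Lipschitz gradient on $\mathbb T^p\setminus\{0\}$.

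Suppose that $F_{H,s}$ is the unique solution and $2s\notin H$. Let $y\in\mathbb T^p$ be the image of $s$. By Proposition \ref{prop:pair}, $y$ minimizes $w$, and $n_0\cdot y\in\frac12+\Z$ for some non-zero $n_0\in\Z^p$. Since $2y\ne0$, the set $\{n:\sin(2\pi n\cdot y)=0\}$ is a proper subgroup of $\Z^p$. The complement of a proper subgroup generates the whole group, so it contains linearly independent vectors $n_1,\dots,n_p$. Thus $w$ attains its minimum at a point of
\[
Y=\{y\in O:n_0\cdot y\in\tfrac12+\Z\},\qquad
O=\{y\in\mathbb T^p:\sin(2\pi n_i\cdot y)\ne0\text{ for }1\le i\le p\}.
\]

There are countably many choices of $n_0,\dots,n_p$, so we fix one. The set $Y$ is a countable union of compact sets. The potentials for which $w$ attains its minimum at a point of $Y$ therefore form a Borel set. Apply \eqref{split} with the frequencies $k_i\in H^\perp$ that correspond to $n_i$, so that $w=w^\circ+\sum_it_i\cos(2\pi n_i\cdot y)$. At a minimum point $y\in Y$,
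\[
\nabla w^\circ(y)=2\pi\sum_{i=1}^pt_i\sin(2\pi n_i\cdot y)\,n_i .
\]
On the open set $O$, which omits $0$, this linear system has a unique solution $t=\Theta(y)$. The map $\Theta:O\to\R^p$ is locally Lipschitz. Since $Y$ has $p$-dimensional measure zero, so does $\Theta(Y)$. Step 1 shows that the event has probability zero.

Consequently, in (a) we almost surely have $2s\in H$ for every solution of (P). Then $\rho_{H,s}=F_{H,s}=F_R$ is a lattice.
\end{proof}

The classification also holds in a topological sense.

\begin{corollary}\label{cor:top}(An open dense set of potentials)
Let $q\in\{0,1,2,\dots,\infty\}$. The potentials for which (R) is sharp, but is not solved by a lattice, form a nowhere dense subset of $\cW\cap C^q(\Omega)$ in the $C^q$ topology.
\end{corollary}

\begin{proof}
The set $\mathcal S$ where (R) is sharp is closed. The set $\mathcal L$ where a lattice solves (R) is also closed, since the lattices form a compact set. Every non-empty open set contains a smooth $W_0$, together with all the potentials \eqref{noise} for some rapidly decreasing sequence $\epsilon_k$. By Theorem \ref{thm:main}(b), $\mathcal S\setminus\mathcal L$ has empty interior. It is the intersection of a closed set and an open set, so it is nowhere dense.
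\end{proof}

\begin{remark}(Every lattice occurs)
Given $H$, choose a smooth diffuse potential with $\hat W<0$ on $H^\perp\setminus\{0\}$ and $\hat W>0$ off $H^\perp$. Since $0\le\hat F\le1$ on $\cC$, the solution of (R) is $\mu_H$.
\end{remark}

\begin{remark}\label{rmk:lip}(Regularity is needed in part (b))
Let $d=1$, $A=\{0,\pm\frac14\}$ and $W_0=\cos(4\pi x)+\operatorname{dist}(x,A)$. Let $V$ be even, with Lipschitz constant at most $\frac13$. Choose $a,\beta$ so that $\tilde V=V-a-\beta\cos(4\pi x)$ vanishes on $A$. Then $|\beta|\le\frac1{24}$, and the Lipschitz constant of $\tilde V$ is less than $1$. In
\[
W_0+V=a+(1+\beta)\cos(4\pi x)+\big(\operatorname{dist}(x,A)+\tilde V\big),
\]
the last term is non-negative and vanishes exactly on $A$. The only element of $\cC$ supported on $A$ with $\hat F(2)=0$ is $F_{\{0\},1/4}$, so this is the unique solution of (R). Thus a proper pair can occur with probability one for a Lipschitz diffuse potential.
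\end{remark}

\begin{remark}(Exceptional smooth potentials exist)
The argument of Remark \ref{rmk:lip} shows that $F_{\{0\},1/4}$ is the unique solution of (R) for
\[
W=\cos(4\pi x)+(1-\cos2\pi x)\cos^2(2\pi x).
\]
So ``almost surely'' cannot be omitted from part (b). This example also shows that the last proposition in Appendix C of the arXiv version of \cite{BS} fails at the spacing $\frac14$. We do not use that proposition.
\end{remark}

\section{Results: families of potentials in one dimension}\label{sec:examples}

Proposition \ref{prop:rigid} needs only one free parameter, so it also applies to concrete families. In this section $d=1$.

\subsection{The periodic Morse potential}

For $\ell>0$, let $g_\ell(x)=\sum_{n\in\Z}e^{-|x+n|/\ell}$. In the sense of distributions on $\Omega$,
\begin{equation}\label{green}
g_\ell''=\ell^{-2}g_\ell-2\ell^{-1}\delta_0,\qquad\hat g_\ell(k)=\frac{2\ell}{1+4\pi^2k^2\ell^2}.
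\end{equation}
Up to a constant, the periodic Morse potential of \cite{BS} is
\[
W=g_\sigma-GL\,g_{L\sigma},\qquad\sigma,L,G>0 .
\]
Thus $W''$ is $2\sigma^{-1}(G-1)\delta_0$ plus a continuous function. The mode $k=1$ is unstable exactly when
\[
G>G_*:=\frac{L^{-2}+4\pi^2\sigma^2}{1+4\pi^2\sigma^2}.
\]
We call $\{L>1,\ G_*<G<1\}$ the \emph{swarming region}. There the potential is repulsive at the origin and the constant density is unstable. It corresponds to region B in the phase diagram of \cite{BS}.

\begin{theorem}\label{thm:morse}(Sharpness in the Morse phase diagram)
Fix $\sigma,L>0$. For almost every $G>0$, (R) is sharp if and only if a lattice solves (R). If $L>1$, then $\E_R<\E_0$ for all $G$ in an open subset of $(G_*,1)$ of full measure.
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:rigid} with $V$ equal to $g_{L\sigma}$ minus its mean. Discard the resulting null set of $G$, and also $G=1$. Suppose that (R) is sharp, and let $\rho$ solve (P), with support $S$. Put $\ell_1=\sigma$, $\ell_2=L\sigma$, $u_j=g_{\ell_j}*\rho$ and $\Lambda=W*\rho$. Then $u_2$ is constant on $S$. By \eqref{EL}, so is $u_1$. Denote these constants by $\lambda_1,\lambda_2>0$.

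\emph{Case 1: $G<1$.} At an atom of $\rho$, the derivative $\Lambda'$ would jump downward. This is impossible at a minimum point of $\Lambda$, so \eqref{EL} shows that $\rho$ has no atoms. By \eqref{green}, $u_2$ is then continuously differentiable.

Suppose that $(x,y)$ is a component of $\Omega\setminus S$. On this arc $u_2$ is strictly convex, and it has equal values at the ends. Hence $u_2'(x)<0$. But $x$ is not an isolated point of $S$, and $u_2$ is constant on $S$, so $u_2'(x)=0$. This contradiction shows that $S=\Omega$. Integrating \eqref{EL} over $\Omega$ gives $\E_0=0$, so the constant density solves (R).

In the swarming region $\E_0\le\hat W(1)/4<0$. Therefore (R) is not sharp for almost every $G\in(G_*,1)$. The set where $\E_R<\E_0$ is open by continuity.

\emph{Case 2: $G>1$.} By \eqref{slack}, $W^+$ vanishes on $S-S$, which contains $0$. For $x\in S-S$ we thus have $W(x)-W(0)=K(x)-K(0)\le0$. Since $W(x)>W(0)$ for small $x\ne0$, the set $S$ is finite.

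List its points $x_i$ in cyclic order, with masses $a_i$. Let $\gamma_i$ be the length of the gap from $x_i$ to $x_{i+1}$. On each gap, $u_j$ is a hyperbolic cosine centered at the midpoint. With $q_j(\gamma)=\lambda_j\tanh(\gamma/2\ell_j)$, this gives
\[
\ell_ju_j'(x_i+)=-q_j(\gamma_i),\qquad\ell_ju_j'(x_i-)=q_j(\gamma_{i-1}).
\]
The jump condition in \eqref{green} now reads
\begin{equation}\label{jump}
q_j(\gamma_i)+q_j(\gamma_{i-1})=2a_i,\qquad j=1,2 .
\end{equation}
Stationarity of $\E$ in the position $x_i$ gives $\sum_{l\ne i}a_lW'(x_i-x_l)=0$. Since $W$ is even, this says that $\Lambda'(x_i+)+\Lambda'(x_i-)=0$. We conclude that
\[
(q_1-Gq_2)(\gamma_i)=(q_1-Gq_2)(\gamma_{i-1}),\qquad
(q_1-q_2)(\gamma_i)=-(q_1-q_2)(\gamma_{i-1}).
\]
Both combinations therefore take the same value at $\gamma_{i+1}$ as at $\gamma_{i-1}$. As $G\ne1$ and $q_2$ is injective, $\gamma_{i+1}=\gamma_{i-1}$. By \eqref{jump}, all the masses are equal.

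Suppose that no lattice solves (R). Then consecutive gaps are unequal. Hence $\rho$ is a translate of $\rho_{H,s}$, where $H=n^{-1}\Z/\Z$, $0<s<1/n$ and $s\ne1/(2n)$. Proposition \ref{prop:pair} shows that $s$ is rational and that
\[
(g_\sigma*\mu_H)'(s)=GL\,(g_{L\sigma}*\mu_H)'(s).
\]
On $(0,1/n)$, the function $g_\ell*\mu_H$ is a positive multiple of $\cosh((x-\frac1{2n})/\ell)$. Its derivative at $s$ is not zero, so $n$ and $s$ determine $G$. This leaves only countably many further exceptional values.
\end{proof}

\begin{remark}(The observed mismatch)
The computation in \cite[Figure 3]{BS} uses $\sigma=0.1$, $L=1.2$ and $G=0.9$. Here $G_*\approx0.781$. For almost every $G\in(G_*,1)$, no solution of (R) is an auto-correlation, so a mismatch is present in the continuous problem itself. The theorem does not decide the single value $G=0.9$.
\end{remark}

\subsection{Potentials with finitely many modes}

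\begin{proposition}\label{prop:poly}(Cosine polynomials of fixed degree)
Fix $N\ge1$, and let $W=\sum_{k=1}^Nt_k\cos(2\pi kx)$. For Lebesgue almost every $t\in\R^N$, (R) is sharp if and only if a lattice solves (R).
\end{proposition}

\begin{proof}
Suppose that (R) is sharp and that no lattice solves it. Let $\rho$ solve (P). As in Step 3 of the proof of Theorem \ref{thm:main}, after discarding a null set we may assume that $\operatorname{Re}(\hat\rho(k)e_k)$ is constant on $\supp\rho$ for $1\le k\le N$.

The constant density does not solve (R), so $\E(\rho)<0$. There is thus a least $k\in\{1,\dots,N\}$ with $\hat\rho(k)\ne0$. Let $H=k^{-1}\Z/\Z$. As in \eqref{two}, $\rho$ is carried either by one coset of $H$, or by two cosets of mass $\frac12$ each.

In particular, $\bar e_k$ takes at most two values on $\supp\rho$. Each sequence $n\mapsto\hat\rho(j+nk)$ therefore satisfies a second order linear recurrence whose first and last coefficients are non-zero. For $0<j<k$, the consecutive terms $\hat\rho(j-k)$ and $\hat\rho(j)$ vanish, and hence so does the whole sequence. Thus $\rho=\rho*\mu_H$, and $\rho$ is a translate of some $\rho_{H,s}$.

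This pair must be proper, so $\sin(2\pi ks)\ne0$. By Proposition \ref{prop:pair}, $s$ is rational and
\[
\sum_{l\le N,\ k\mid l}l\,t_l\sin(2\pi ls)=0 .
\]
Hence $t$ lies in one of countably many hyperplanes.
\end{proof}

\subsection{Potentials for which three points suffice}

The obstruction in Theorem \ref{thm:main} is specific to the two-point relaxation.

\begin{proposition}\label{prop:three}(Sharpness of $(R_2)$ without a lattice)
There is a non-empty open set in $\cW\cap C^2(\Omega)$ on which $\E^{(2)}=\E_0$ and no lattice solves (P). On this set, $\E_R<\E_0$ outside a nowhere dense subset.
\end{proposition}

\begin{proof}
Let $U_0$ and $U_1$ be the closed $\frac1{100}$-neighborhoods of $\{0\}$ and $\{\pm\frac15\}$, and let $U=U_0\cup U_1$. Let $s$ minimize $W$ on $U_1$, and put $\kappa=\frac12(W(0)-W(s))$ and $c=W(0)-\kappa$. The conditions
\[
\kappa>0,\qquad W''>0\ \text{ on }U_0,\qquad W>W(0)+6\kappa\ \text{ on }\overline{\Omega\setminus U}
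\]
define a non-empty open set. Choose a continuous even $\psi$ with $|\psi|\le1$, $\psi=1$ on $U_0$ and $\psi=-1$ on $U_1$. Then $W-c-\kappa\psi$ is non-negative, and it exceeds $6\kappa$ off $U$.

Given $x_0,x_1,x_2$, write $\psi_{ij}=\psi(x_i-x_j)$ and $Q=\psi_{01}\psi_{02}+\psi_{01}\psi_{12}+\psi_{02}\psi_{12}$. If all three differences lie in $U$, then either none or exactly two of them lie in $U_1$. In both cases $\sum_{i<j}\psi_{ij}=Q$. In general $|\sum_{i<j}\psi_{ij}-Q|\le6$. It follows that
\[
\sum_{i<j}\big(W(x_i-x_j)-c\big)\ge\kappa Q,
\]
with strict inequality if some difference lies outside $U$.

By (C1) and (C2), $\int Q\du\Pi\ge0$ for every $\Pi\in\cC_2$. Hence $\E^{(2)}\ge c/2=\E(\frac12\delta_0+\frac12\delta_s)$, and so $\E^{(2)}=\E_0=c/2$. Every non-trivial closed subgroup meets $[\frac13,\frac23]$, so the strict inequality gives $\E(\mu_H)>c/2$. Also $\E(\delta_0)=W(0)/2>c/2$. Finally, a lattice that solved (R) would solve (P), so the last assertion follows from Corollary \ref{cor:top}.
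\end{proof}

\section{Discussion and conclusions}

For almost every potential that is regular away from the origin, the lattice condition of \cite{BS} is both necessary and sufficient for sharpness. The solution of the linear program therefore reveals whether the bound is exact: its Fourier coefficients must all be $0$ or $1$. When the bound is not exact, the unstable spectrum controls the loss, and the worst ratio $\E_0/\E_R$ is exactly $1/(1+m)$. In particular, no positive guarantee holds uniformly over all potentials. Many-point correlations bring the guarantee arbitrarily close to $1$, at the cost of a larger convex problem.

Two questions are not settled here. In dimensions $d\ge2$, Theorem \ref{thm:main} requires every Fourier coefficient to be random, and we do not know whether the analogue of Proposition \ref{prop:poly} holds. We also do not know the optimal guarantee for $(R_r)$ when $r\ge2$.

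\section*{Appendix A: Potentials with the largest possible gap}

We prove Theorem \ref{thm:optimal}. Theorem \ref{thm:recovery} gives $\E_0\le\E_R/(1+m)<0$, so $\E_0/\E_R\ge1/(1+m)$. For the reverse bound it suffices to take $d=1$. Indeed, projection onto the first coordinate shows that a potential depending only on $x_1$ has the same values $\E_0$, $\E_R$ and $m$ in every dimension.

\emph{Step 1: one unstable pair.} Fix $0<\epsilon<\frac12$, and for an integer $J\ge2$ put
\[
w(x)=\tfrac12+\epsilon-2\cos(2\pi x)+2J\sum_{k=2}^J\cos(2\pi kx).
\]
We claim that, for some $J$,
\begin{equation}\tag{A.1}\label{copos}
\iint w(x-y)\du\nu(x)\du\nu(y)\ge0\qquad\text{for every finite measure }\nu\ge0 .
\end{equation}
Otherwise there are $\nu_J\in\cP$ with
\[
\tfrac12+\epsilon-2|\hat\nu_J(1)|^2+2J\sum_{k=2}^J|\hat\nu_J(k)|^2<0 .
\]
A weak limit point $\nu$ has $\hat\nu(k)=0$ for $|k|\ge2$, and $|\hat\nu(1)|>\frac12$. Its density $1+2\operatorname{Re}(\hat\nu(1)e_1)$ then takes negative values, which is impossible. We fix $J$ satisfying \eqref{copos}.

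\emph{Step 2: modulation.} Choose an even trigonometric polynomial $\varphi\ge0$ with $\int\varphi=1$ and $\int\varphi^2=m$. A suitable convex combination of $1$ and a Fej\'er kernel of high degree has these properties. Let $n$ be its degree, and let $\Phi=\varphi*\varphi$. Then
\[
0\le\hat\Phi(j)\le\hat\Phi(0)=1,\qquad\sum_j\hat\Phi(j)=\Phi(0)=m .
\]
Let $\Psi$ be a Fej\'er kernel, and take an integer $M>2n+\deg\Psi$. Define
\[
W(x)=\Phi(x)\,w(Mx)-\big(\tfrac12+\epsilon\big).
\]
This potential has mean zero. Its other coefficients are $\hat W(lM+j)=\hat w(l)\hat\Phi(j)$ for $|j|\le n$, and zero at all remaining frequencies. The only negative coefficients of $w$ are $\hat w(\pm1)=-1$. Hence $m(W)=\sum_j\hat\Phi(j)=m$.

\emph{Step 3: a lower bound for $\E_0$.} We have $\Phi(x-y)=\int\varphi(x-z)\varphi(y-z)\du z$. Given $\rho\in\cP$, apply \eqref{copos} to the image of the measure $\varphi(x-z)\du\rho(x)$ under $x\mapsto Mx$, and integrate over $z$. This gives
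\[
2\E_0\ge-\big(\tfrac12+\epsilon\big).
\]

\emph{Step 4: an upper bound for $\E_R$.} The density $F(x)=\Psi(x)(1+\cos2\pi Mx)$ is non-negative, has mass one, and has non-negative Fourier coefficients. So $F\in\cC$. Since $\Phi\Psi$ has degree less than $M$,
\[
\int\Phi(x)w(Mx)F(x)\du x=\Big(\int\Phi\Psi\Big)\int w(x)(1+\cos2\pi x)\du x=-\big(\tfrac12-\epsilon\big)\int\Phi\Psi .
\]
Combining this with Step 3, we obtain
\[
\frac{\E_0}{\E_R}\le\frac{\frac12+\epsilon}{\frac12+\epsilon+(\frac12-\epsilon)\int\Phi\Psi}.
\]
As the degree of $\Psi$ grows, $\int\Phi\Psi\to\Phi(0)=m$. Letting $\epsilon\to0$ gives the bound $1/(1+m)$. \qed

\begin{thebibliography}{99}

\bibitem{BS} M.~Bandegi and D.~Shirokoff, \emph{Approximate global minimizers to pairwise interaction problems via convex relaxation}, SIAM J. Appl. Dyn. Syst., 17 (2018); arXiv:1511.03354.

\bibitem{BRS} B.~Barak, P.~Raghavendra and D.~Steurer, \emph{Rounding semidefinite programming hierarchies via global correlation}, FOCS 2011; arXiv:1104.4680.

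\bibitem{Ba} B.~Baumgartner, \emph{Thermodynamic stability -- a note on a footnote in Ruelle's book}, arXiv:0704.0417.

\bibitem{BT} A.~J.~Bernoff and C.~M.~Topaz, \emph{Nonlocal aggregation models: a primer of swarm equilibria}, SIAM Rev., 55 (2013).

\bibitem{BGMPV} D.~Bilyk, A.~Glazyrin, R.~Matzke, J.~Park and O.~Vlasiuk, \emph{Energy on spheres and discreteness of minimizing measures}, arXiv:1908.10354.

\bibitem{Ch} X.~Chen, \emph{Exactness of the DNN relaxation for random standard quadratic programs}, arXiv:2605.11456.

\bibitem{Co} H.~Cohn, \emph{Packing, coding, and ground states}, arXiv:1603.05202.

\bibitem{CK} H.~Cohn and A.~Kumar, \emph{Universally optimal distribution of points on spheres}, J. Amer. Math. Soc., 20 (2007).

\bibitem{CW} H.~Cohn and J.~Woo, \emph{Three-point bounds for energy minimization}, arXiv:1103.0485.

\bibitem{GY} Y.~G.~G\"okmen and E.~A.~Y\i ld\i r\i m, \emph{On standard quadratic programs with exact and inexact doubly nonnegative relaxations}, arXiv:2002.12659.

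\bibitem{GS} V.~Guruswami and A.~K.~Sinop, \emph{Lasserre hierarchy, higher eigenvalues, and approximation schemes for quadratic integer programming with PSD objectives}, arXiv:1104.4746.

\bibitem{HT} D.~Hardin and N.~Tenpas, \emph{Universally optimal periodic configurations in the plane}, arXiv:2307.15822.

\bibitem{HSY} B.~R.~Hunt, T.~Sauer and J.~A.~Yorke, \emph{Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces}, Bull. Amer. Math. Soc., 27 (1992).

\bibitem{KV} O.~Kuryatnikova and J.~C.~Vera, \emph{Positive semidefinite approximations to the cone of copositive kernels}, arXiv:1812.00274.

\bibitem{LTB} A.~J.~Leverentz, C.~M.~Topaz and A.~J.~Bernoff, \emph{Asymptotic dynamics of attractive-repulsive swarms}, SIAM J. Appl. Dyn. Syst., 8 (2009).

\bibitem{Ma} R.~Ma\~n\'e, \emph{Generic properties and problems of minimizing measures of Lagrangian systems}, Nonlinearity, 9 (1996).

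\bibitem{PVZ} J.~Pe\~na, J.~Vera and L.~F.~Zuluaga, \emph{Computing the stability number of a graph via linear and semidefinite programming}, SIAM J. Optim., 18 (2007).

\bibitem{Shu} R.~Shu, \emph{Extended convexity and uniqueness of minimizers for interaction energies}, arXiv:2503.09948.

\end{thebibliography}

\end{document}
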